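\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\lmb}{\lambda}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\codim}{codim}

\title{$H^\infty$-control beyond the Hardy constant: the number of controls for a singular parabolic system with convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
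\maketitle

\begin{abstract}
We consider the heat equation in dimension $N\geq3$, with a bounded convection of bounded divergence and the potential $\lmb/|x|^2$, where $\lmb\geq (N-2)^2/4$. For states in $H_0^1$, actuators in $H^{-1}$ and possibly unbounded feedbacks, we find the least number of scalar controls giving exponential stability and a finite $H^\infty$ level. For generic convection, it is the number of independent spherical harmonics of degree at most $\sqrt\lmb-(N-2)/2$, so that one control suffices exactly when $\lmb<N^2/4$. The actuators can be taken in $L^p$ for any given $p<2$, but not all in $L^2$. They also work uniformly for the potentials $\lmb/(|x|^2+\eps)$ with small $\eps$, and for generic convection and transcendental $\lmb$ no smaller number does.
\end{abstract}

\section{Introduction}

\quad In $H^\infty$-control one looks for a feedback which makes a system stable and keeps the $L^2$ gain from a disturbance to an output below a level $\gamma$. The problem goes back to Zames \cite{zames}, and its solution by Riccati equations was carried over to infinite dimensions in works such as \cite{barbu,vanKeulen}. Marinoschi \cite{marinoschi} proved a parabolic version, which allows unbounded control operators, and applied it to Hardy potentials. Cazacu, Marinoschi and Rugin\u{a} \cite{CMR} added a convection term and studied
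\begin{equation}\label{eq:intro}
y_t-\Delta y-\lmb\frac{y}{|x|^2}-a(x)y-v\cdot\nabla y=B_1w(t)+\sum_{j=1}^m u_j(t)b_j\quad\text{in }(0,\infty)\times\Om,
\end{equation}
with Dirichlet conditions, $0\in\Om\subset\R^N$ and $N\geq3$. They use one control, with actuator $b_1\in L^2(\Om)$, and assume $\lmb\leq H_N$, where $H_N=(N-2)^2/4$ is the best constant in the Hardy inequality
\[
\int_\Om|\nabla y|^2dx\geq H_N\int_\Om\frac{y^2}{|x|^2}dx,\qquad y\in H_0^1(\Om).
\]
For $\lmb=H_N$ they enlarge the energy space and take $\|v\|_\infty$ small. We ask how large $\lmb$ can be for one control, and more generally for $m$ controls.

Above $H_N$, most known results are negative. For $v=0$, positive solutions of the free equation blow up instantaneously \cite{baras}. Well-posedness survives in a ball for data containing no low spherical harmonics \cite{VZ}. No self-adjoint realization generates a semigroup (see \cite[Appendix A]{lissy} for dimension one). Some non-real realizations do, but their domains are not contained in $H^1$; see \cite{derezinski,metafune}. The closest control result is due to Ervedoza \cite{ervedoza}: the equations with potentials $\lmb/(|x|^2+\eps)$ cannot be stabilized at uniformly bounded quadratic cost by controls supported away from the pole. A boundary analogue is given in \cite{biccari}. The number of unstable modes of the regularized equations tends to infinity as $\eps\to0$, and so does their largest growth rate.

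We show that finitely many fixed actuators nevertheless suffice for every $\lmb$, if they are slightly more singular than $L^2$ at the pole, and we count them. Let $d_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$, and set
\begin{equation}\label{eq:n}
\mu_\ell=\Big(\ell+\frac{N-2}{2}\Big)^2,\qquad n(\lmb)=\sum_{\mu_\ell\leq\lmb}d_\ell .
\end{equation}
Thus $n(\lmb)=1$ for $H_N\leq\lmb<N^2/4$, and $n(N^2/4)=N+1$. In dimension three, $n(\lmb)=\lfloor\sqrt\lmb+\frac12\rfloor^2$. Let $k(v)$ be the largest dimension of an eigenspace in $H_0^1(\Om)$ of $\Delta+\lmb|x|^{-2}+a+v\cdot\nabla$, for eigenvalues with nonnegative real part. For $\lmb\geq H_N$ and bounded $a$, $v$ and $\nabla\cdot v$, we prove the following.
\begin{itemize}
\item With states in $H_0^1(\Om)$, actuators in $H^{-1}(\Om)$ and possibly unbounded feedbacks, the least $m$ for which \eqref{eq:intro} can be stabilized with a finite $H^\infty$ level is
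\[
m=n(\lmb)+k(v).
\]
The actuators can be taken in $L^p(\Om)$ for any given $p<2$. No finite family in $L^2(\Om)$ works.
\item For an open and dense set of $v$ we have $k(v)=0$. For these $v$, one control suffices if and only if $\lmb<N^2/4$.
\item The same actuators, with bounded feedbacks, work for the potentials $\lmb/(|x|^2+\eps)$, with stability constants and level independent of small $\eps$. Such uniformity requires $m\geq N$ if $\lmb>N^2/4$, and $m\geq n(\lmb)$ if $\lmb$ is transcendental.
\end{itemize}
There is no conflict with \cite{ervedoza}, since our actuators reach the pole. At $\lmb=H_N$ our state space is smaller than that of \cite{CMR}, which is why $L^2$ actuators are excluded there too.

The count has a simple explanation. In each of the first $n(\lmb)$ harmonics, both local solutions at the pole have infinite energy, so the resolvent equation carries one condition too many. A homogeneous actuator supplies the missing parameter at all frequencies, because the Mellin transform of a Macdonald function has no zeros. Counting such conditions by an index is an idea of Kondrat'ev's theory \cite{kondratev}. The term $k(v)$ is the familiar number of controls for well-posed parabolic systems \cite{badra}. For the regularized lower bound we use modes concentrating at the pole, as in \cite{ervedoza}, and their log-periodic structure, known since \cite{case}.

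The problem is formulated in Section 2. We construct the controllers in Section 3, prove the lower bounds in Section 4, and treat generic convection in Section 5.

\section{Formulation of the $H^\infty$-control problem and preliminaries}

\quad Throughout, $\Om\subset\R^N$, $N\geq3$, is a smooth, bounded, connected open set containing $0$, and $\lmb\geq H_N$. We fix a real $a\in L^\infty(\Om)$ and take $v$ in the real Banach space
\[
\VV=\{v\in L^\infty(\Om)^N:\ \nabla\cdot v\in L^\infty(\Om)\}.
\]
We write $H=L^2(\Om)$, $V=H_0^1(\Om)$, $V'=H^{-1}(\Om)$ and $n=n(\lmb)$. Spaces are complexified when a complex parameter occurs, and pairings are bilinear. By the Hardy inequality,
\[
A_\eps=\Delta+\frac{\lmb}{|x|^2+\eps}+a+v\cdot\nabla\ \in L(V,V')\qquad\text{for all }\eps\geq0 .
\]
Since $C_c^\infty(\Om\setminus\{0\})$ is dense in $V$, identities in $V'$ can be checked away from the pole. We put
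\[
A=A_0,\qquad D(A)=\{y\in V:\ Ay\in H\},\qquad k(v)=\sup_{\re s\geq0}\dim_{\CC}\ker(s-A).
\]
The kernel and range of $s-A$ always refer to the domain $D(A)$. Lemma \ref{lem:index} shows that $k(v)$ is finite.

Given real actuators $b_1,\dots,b_m\in V'$, let $B_2u=\sum_ju_jb_j$ and consider
\begin{equation}\label{eq:system}
y'=A_\eps y+B_1w+B_2u,\qquad z=C_1y+D_1u,\qquad y(0)=y_0 .
\end{equation}
Here $W,Z$ are Hilbert spaces, and $B_1\in L(W,H)$, $C_1\in L(H,Z)$, $D_1\in L(\R^m,Z)$ are arbitrary. A \emph{feedback} is a linear map $F:D(F)\subset V\to\R^m$. Its closed-loop operator is $A_F=A_\eps+B_2F$, with domain $\{y\in D(F):A_\eps y+B_2Fy\in H\}$.

\begin{definition}
A feedback $F$ has performance $(M,\alpha,\gamma)\in(0,\infty)^3$ if $A_F$ generates a $C_0$-semigroup on $H$ with $\|e^{tA_F}\|\leq Me^{-\alpha t}$, and
\[
\|G_F\|:=\sup_{\re s\geq0}\|(C_1+D_1F)(s-A_F)^{-1}B_1\|_{L(W,Z)}<\gamma .
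\]
\end{definition}

\begin{definition}
The actuators $b_1,\dots,b_m$ solve the singular problem if, for $\eps=0$, some feedback has some performance $(M,\alpha,\gamma)$. They solve the regularized problem uniformly if, for all small $\eps>0$, there are feedbacks $F_\eps$ with a performance independent of $\eps$.
\end{definition}

The level $\gamma$ is one of the unknowns, because in general it cannot be prescribed. Suppose that $B_1$ and $C_1$ multiply by the characteristic functions of two overlapping open sets, and fix an $(m+1)$-dimensional space of test functions supported in the overlap, away from $0$. Any bounded stabilizing $F$ annihilates some $y\neq0$ in this space. The transfer function at $s=0$ then sends $-A_\eps y$ to $y$, which bounds $\|G_F\|$ from below independently of $F$.

We recall the abstract result on which \cite{CMR} is based. It concerns \eqref{eq:system} with an operator $T$ in place of $A_\eps$, under the following hypotheses.
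\begin{itemize}
\item[$(i_1)$] $T$ generates a compact analytic semigroup on $H$, and $B_2\in L(\R^m,D(T^*)')$.
\item[$(i_2)$] $t\mapsto\|B_2^*e^{tT^*}\|$ is integrable on bounded intervals of $[0,\infty)$.
\item[$(i_3)$] For some $K\in L(Z,H)$, the operator $T+KC_1$ is exponentially stable and satisfies $\int_0^\infty|B_2^*e^{t(T+KC_1)^*}y|\,dt\leq C\|y\|_2$ for all $y\in H$.
\item[$(i_4)$] $D_1^*D_1=I$ and $D_1^*C_1=0$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 3.1]{marinoschi}}]\label{thm:GM}
Assume $(i_1)$--$(i_4)$. Suppose that some $F\in L(H,\R^m)$ gives an analytic, exponentially stable closed loop with $\|G_F\|<\gamma$. Then there is a bounded $P=P^*\geq0$ satisfying
\begin{equation}\label{eq:riccati}
T^*Py+P(T-B_2B_2^*P+\gamma^{-2}B_1B_1^*P)y+C_1^*C_1y=0
\end{equation}
on a dense subspace of $H$, such that $\tilde F=-B_2^*P$ is exponentially stabilizing and $\|G_{\tilde F}\|<\gamma$.
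\end{theorem}

We also use three classical facts.

\emph{The Hautus test} \cite{sontag}. Let $\Lambda,\Gamma$ be real matrices such that no complex left eigenvector of $\Lambda$ annihilates $\Gamma$. Then there is a real matrix $R$ for which $\Lambda+\Gamma R$ is Hurwitz, that is, has its spectrum in $\{\re s<0\}$. We use the transposed statement as well.

\emph{Unique continuation} \cite[Section 17.2]{hormander}. Let $\psi\in H^2_{loc}$ satisfy $|\Delta\psi|\leq C(|\psi|+|\nabla\psi|)$ locally in a connected open set. If $\psi$ vanishes on a nonempty open subset, then $\psi=0$.

\emph{Macdonald functions} \cite[Chapter 10, in particular (10.43.19)]{nist}. Let $\nu\geq0$. In the sector $|\arg\zeta|\leq\pi/4$, the function $K_{i\nu}(\zeta)$ and its derivatives decay exponentially at infinity. As $\zeta\to0$ along a ray, $K_{i\nu}$ does not tend to zero, and $|K_{i\nu}|+|\zeta K_{i\nu}'|=O(|\log|\zeta||)$. For $\nu>0$ and real $r\to0$, a nonzero multiple of $K_{i\nu}(r)$ equals $\cos(\nu\log r+\beta)+O(r^2)$ for some $\beta\in\R$, and this expansion may be differentiated. Finally,
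\begin{equation}\label{eq:mellin}
\int_0^\infty r^{\theta-1}K_{i\nu}(\sqrt s\,r)\,dr=2^{\theta-2}s^{-\theta/2}\Big|\Gamma\Big(\frac{\theta+i\nu}{2}\Big)\Big|^2\neq0
\end{equation}
for $\theta>0$ and $s\in\Sigma:=\{s\neq0:\ \re s\geq0\}$.

\section{The case of sufficiently many controls}

\quad In this section we prove the following existence theorem.

\begin{theorem}\label{thm:upper}
Let $\lmb\geq H_N$, $v\in\VV$, $1\leq p<2$ and $m=n(\lmb)+k(v)$. There are actuators $b_1,\dots,b_m\in L^p(\Om)\cap V'$ and positive constants $\eps_0,M,\alpha,\gamma$ such that, for every $\eps\in[0,\eps_0]$, some feedback $F_\eps$ has performance $(M,\alpha,\gamma)$. The closed-loop semigroups are analytic and compact, and $F_\eps\in L(H,\R^m)$ for $\eps>0$.
\end{theorem}

We first work in $\R^N$, in one real normalized spherical harmonic $Y$ whose degree satisfies $\mu:=\mu_\ell\leq\lmb$. Set $\nu=\sqrt{\lmb-\mu}$, $r=|x|$ and
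\[
X=L^2((0,\infty),r\,dr),\qquad E=\{\phi\in X:\ \phi',\ \phi/r\in X\}.
\]
For $y=r^{-(N-2)/2}\phi(r)Y(x/r)$ we have $\|y\|_2=\|\phi\|_X$ and
\[
\|\nabla y\|_2^2=|\phi|_E^2:=\|\phi'\|_X^2+\mu\|\phi/r\|_X^2 .
\]
We norm $E$ by $\|\phi\|_E^2=\|\phi\|_X^2+|\phi|_E^2$. The operator $\Delta+\lmb/(|x|^2+\eps)$ acts on $\phi$ as
\[
L_\eps\phi=\phi''+\frac{\phi'}{r}-\frac{\mu}{r^2}\phi+\frac{\lmb}{r^2+\eps}\phi .
\]
Let $0<\theta<1$, $\delta=(1-\theta)/2$ and $h(r)=r^{\theta-2}$. Then $h\in E'$, since $rh$ is in $X$ near zero and $h$ is in $X$ near infinity. However, $h$ is not in $X$ near zero. We study the equation
\begin{equation}\label{eq:radial}
(s-L_\eps)\phi=f+uh,\qquad(\phi,u)\in E\times\CC,\quad f\in X,\quad s\in\Sigma,
\end{equation}
and measure its solutions by
\[
[\phi,u]_s=|s|\,\|\phi\|_X+|s|^{1/2}|\phi|_E+|s|^\delta|u| .
\]
For $\kappa>0$, the scaling
\begin{equation}\label{eq:scaling}
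(\phi,f,u,s,\eps)\mapsto\big(\phi(\cdot/\kappa),\ \kappa^{-2}f(\cdot/\kappa),\ \kappa^{-\theta}u,\ \kappa^{-2}s,\ \kappa^2\eps\big)
\end{equation}
preserves \eqref{eq:radial} and divides both $[\phi,u]_s$ and $\|f\|_X$ by $\kappa$.

In the variable $\xi=\log r$, the function $\psi(\xi)=\phi(e^\xi)$ lies in $H^1(\R)$ and satisfies
\begin{equation}\label{eq:log}
\psi''+(\nu^2-q_\eps)\psi=g,\qquad q_\eps=\frac{\lmb\eps}{e^{2\xi}+\eps},\qquad g=r^2(s\phi-f)-ur^\theta .
\end{equation}
Let $|s|=1$ and $\Theta=\|f\|_X+\|\phi\|_X+|u|$. By the Cauchy--Schwarz inequality, the $L^1$ and $L^2$ norms of $g$ on $(-\infty,\xi)$ are at most $C\Theta e^{\theta\xi}$ for $\xi\leq0$. Integrating the first bound once more, we get
\begin{equation}\label{eq:g}
\|g\|_{L^2(-\infty,\xi)}+\int_{-\infty}^\xi(1+\xi-\tau)|g(\tau)|\,d\tau\leq C\Theta e^{\theta\xi},\qquad\xi\leq0 .
\end{equation}
We set $S(\xi)=\sin(\nu\xi)/\nu$, with $S(\xi)=\xi$ if $\nu=0$. Then $|S|+|S'|+|S''|\leq C(1+\xi)$ for $\xi\geq0$.

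\begin{lemma}\label{lem:unique}
If $\eps=0$ and $f=0$, the only solution of \eqref{eq:radial} is $(\phi,u)=(0,0)$.
\end{lemma}

\begin{proof}
We may assume $|s|=1$. The difference between $\psi$ and $\int_{-\infty}^\xi S(\xi-\tau)g(\tau)\,d\tau$ solves the homogeneous equation associated with \eqref{eq:log} and lies in $L^2(-\infty,0)$. It is therefore zero, and \eqref{eq:g} gives $|\phi|+r|\phi'|=O(r^\theta)$ as $r\to0$.

The function $K(r)=K_{i\nu}(\sqrt s\,r)$ satisfies $L_0K=sK$, so that
\[
\big(r(\phi K'-\phi'K)\big)'=u\,r^{\theta-1}K .
\]
The Wronskian on the left tends to zero at $0$, and also along a sequence tending to infinity. By \eqref{eq:mellin}, $u=0$. The Wronskian then vanishes identically, and $\phi$ is a multiple of $K$. Since $\phi$ tends to zero at $0$ and $K$ does not, $\phi=0$.
\end{proof}

For $\eps>0$, we force the state to be small near the pole by a sensor with large gain. Define
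\[
\xi_\eps=\frac12\log\frac{\mu\eps}{2\lmb},\qquad
\Phi_\eps\phi=\eps^{-\theta/2}\int_{\xi_\eps-1}^{\xi_\eps}\phi(e^\xi)\,d\xi .
\]
This functional is bounded on $X$, and it transforms like $u$ under \eqref{eq:scaling}.

\begin{lemma}\label{lem:low}
There are $\eta_0,C>0$ such that, if $\eps>0$ and $\eps|s|\leq\eta_0$, every solution of \eqref{eq:radial} satisfies
\[
[\phi,u]_s\leq C\big(\|f\|_X+|s|^\delta|u-\Phi_\eps\phi|\big).
\]
\end{lemma}

\begin{proof}
By scaling, we take $|s|=1$ and $\eps\leq1$. We first prove that
\begin{equation}\label{eq:E}
\|\phi\|_E\leq C\Theta',\qquad\Theta':=\Theta+|\Phi_\eps\phi| .
\end{equation}

On $J=(-\infty,\xi_\eps)$ we have $-\mu\leq\nu^2-q_\eps\leq-\mu/2$. Write $\psi=\psi_1+\psi(\xi_\eps)\psi_2$, where $\psi_1\in H_0^1(J)$ solves \eqref{eq:log}, and $\psi_2\in H^1(J)$ solves the homogeneous equation with $\psi_2(\xi_\eps)=1$. Coercivity and \eqref{eq:g} give $\|\psi_1\|_{H^2(J)}\leq C\Theta\eps^{\theta/2}$. The function $\psi_2$ is nonnegative by the maximum principle, and it depends on $\eps$ only through a translation. Integrating over $(\xi_\eps-1,\xi_\eps)$, we obtain $|\psi(\xi_\eps)|\leq C\Theta'\eps^{\theta/2}$. Hence
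\[
\|\psi\|_{H^2(J)}+|\psi(\xi_\eps)|+|\psi'(\xi_\eps)|\leq C\Theta'e^{\theta\xi_\eps}.
\]

On $[\xi_\eps,0]$, variation of constants with the kernel $S$ and \eqref{eq:g} yield
\[
|\psi(\xi)|+|\psi'(\xi)|\leq C\Theta'e^{\theta\xi}+C\int_{\xi_\eps}^\xi e^{\theta(\xi-\tau)}q_\eps(\tau)|\psi(\tau)|\,d\tau .
\]
The integral of $q_\eps$ over $(\xi_\eps,\infty)$ is finite and independent of $\eps$. By Gronwall's lemma, $|\psi|+|\psi'|\leq C\Theta'e^{\theta\xi}$ on this interval. Thus $\|\psi\|_{H^1(-\infty,0)}\leq C\Theta'$.

For $R\geq1$, test \eqref{eq:radial} with $\sigma^2\bar\phi$, where the cutoff $\sigma$ vanishes on $(0,R/2)$, equals $1$ on $(R,\infty)$, and satisfies $|\sigma'|\leq C/R$. Since $|sb+c|\geq(b+c)/\sqrt2$ for $b,c\geq0$, we find
\begin{equation}\label{eq:tail}
\int_R^\infty(|\phi|^2+|\phi'|^2)\,r\,dr\leq C\big(\|f\|_X^2+R^{2\theta-2}|u|^2+R^{-2}\|\phi\|_X^2\big).
\end{equation}
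The case $R=1$ completes the proof of \eqref{eq:E}.

It remains to bound $\|\phi\|_X+|u|$. If this is impossible for every $\eta_0$, there are solutions with $\eps_i\to0$, $|s_i|=1$ and
\[
\|\phi_i\|_X+|u_i|=1,\qquad\|f_i\|_X+|u_i-\Phi_{\eps_i}\phi_i|\to0 .
\]
By \eqref{eq:E}, the $\phi_i$ are bounded in $E$. They are precompact in $X$, by Rellich's theorem, the bound on $\phi_i/r$ and \eqref{eq:tail}. A subsequence therefore converges to a nonzero solution of \eqref{eq:radial} with $\eps=0$ and $f=0$. This contradicts Lemma \ref{lem:unique}.
\end{proof}

The feedback $\Phi_\eps$ leaves a finite number of unstable modes, independent of $\eps$. We remove them with the same actuator.

\begin{lemma}\label{lem:radial}
For all $\theta\in(0,1)$ outside a countable set, there are real bounded functionals $\Psi_\eps$ on $X$, $\eps>0$, with the following property. For all $\eps\geq0$, $s\in\Sigma$ and $f\in X$, equation \eqref{eq:radial}, supplemented by $u=\Psi_\eps\phi$ if $\eps>0$, has a unique solution $(\phi,u)$. Moreover, $[\phi,u]_s\leq C\|f\|_X$, with $C$ independent of $\eps$ and $s$.
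\end{lemma}

\begin{proof}
It suffices to treat $\eps=1$. Scaling then gives every $\eps>0$. For $\eps=0$, a weak limit gives existence and the estimate, and Lemma \ref{lem:unique} gives uniqueness.

The self-adjoint operator $L_1$ has at most countably many eigenvalues. They are simple, because the Wronskian of two solutions in $E$ is constant and integrable. For an eigenfunction $e\in E$, the Mellin transform
\[
\langle h,e\rangle=\int_0^\infty r^{\theta-1}e(r)\,dr
\]
is holomorphic for $0<\re\theta<1$ and is not identically zero. We discard the countably many $\theta$ at which one of these transforms vanishes.

Let $\Psi$ be any bounded functional on $X$. For $s\notin(-\infty,0]$, the operator $s-L_1-h\Psi:E\to E'$ is Fredholm of index zero, since $\lmb/(r^2+1)$ and $h\Psi$ are compact perturbations. If $u=\Psi\phi$, testing \eqref{eq:radial} with $\bar\phi$ gives
\[
|s|\,\|\phi\|_X^2+|\phi|_E^2\leq C\|\phi\|_X\big(\|f\|_X+\|\phi\|_E\big).
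\]
This proves invertibility and $[\phi,u]_s\leq C\|f\|_X$ for all large $s\in\Sigma$.

Let $T$ be the part in $X$ of $L_1+h\Phi_1$. By the analytic Fredholm theorem, its spectrum outside $(-\infty,0]$ consists of isolated eigenvalues of finite multiplicity. Those in $\Sigma$ stay away from infinity, and by Lemma \ref{lem:low} also from zero, so they are finite in number. Let $e_1,\dots,e_d\in E$ be a real basis of the sum of the corresponding generalized eigenspaces of the transposed operator $T^t$. Write $T^te_i=\sum_j\Lambda_{ij}e_j$, and put $\pi g=(\langle g,e_i\rangle)_{i\leq d}$ for $g\in E'$. Every solution of \eqref{eq:radial} satisfies
\begin{equation}\label{eq:finite}
(s-\Lambda)\pi\phi=\pi f+(u-\Phi_1\phi)\,\pi h .
\end{equation}
A left eigenvector of $\Lambda$ annihilating $\pi h$ would give an eigenfunction $e$ of $T^t$ with $\langle h,e\rangle=0$. Then $e$ would be an eigenfunction of $L_1$, against the choice of $\theta$. By the Hautus test, $\Lambda+(\pi h)R$ is Hurwitz for some real row $R$. We set
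\[
\Psi_1=\Phi_1+R\pi .
\]

If $u=\Psi_1\phi$, then \eqref{eq:finite} gives $|\pi\phi|\leq C\|f\|_X$ for all $s\in\Sigma$. Lemma \ref{lem:low} now yields the estimate for $|s|\leq\eta_0$. If $f=0$, then $\pi\phi=0$ and $T\phi=s\phi$. The first identity says that the Riesz projections of $T$ for the eigenvalues in $\Sigma$ annihilate $\phi$, so $\phi=0$. Hence $s-L_1-h\Psi_1$ is invertible throughout $\Sigma$. The estimate holds for small and for large $s$, and by continuity on the remaining compact set.
\end{proof}

We now collect the harmonics. Let $Y_1,\dots,Y_n$ be a real orthonormal basis of the spherical harmonics with $\mu_\ell\leq\lmb$. Fix $\theta$ admissible in Lemma \ref{lem:radial} for all of them, and so close to $1$ that $p(N/2+1-\theta)<N$. Then
\[
h_j(x)=|x|^{\theta-1-N/2}\,Y_j(x/|x|)
\]
belongs to $L^p(\Om)\cap V'$. Set $Bu=\sum_{j\leq n}u_jh_j$ and
\[
[y,u]_s=|s|\,\|y\|_2+|s|^{1/2}\|\nabla y\|_2+|s|^\delta|u| .
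\]
From now on, $\Psi_\eps\in L(L^2(\R^N),\R^n)$ denotes the operator whose $j$-th component applies the functional of Lemma \ref{lem:radial} to the $Y_j$-component.

On the orthogonal complement of these harmonics, the Hardy inequality holds with the first constant $\mu_\ell>\lmb$. There the Lax--Milgram lemma applies, uniformly in $\eps\geq0$. Thus the conclusion of Lemma \ref{lem:radial} holds for
\begin{equation}\label{eq:whole}
\Big(s-\Delta-\frac{\lmb}{|x|^2+\eps}\Big)y=f+Bu,\qquad(y,u)\in H^1(\R^N)\times\CC^n,\quad f\in L^2(\R^N).
\end{equation}
To pass to $\Om$, fix a real $\chi\in C_c^\infty(\Om)$ equal to $1$ near the origin.

\begin{lemma}\label{lem:domain}
There are $s_0,C>0$, uniform for $v$ in bounded subsets of $\VV$, such that the following holds. For $\eps\geq0$, $f\in H$ and $s\in\Sigma$ with $|s|\geq s_0$, the equation
\[
(s-A_\eps)y=f+Bu,
\]
supplemented by $u=\Psi_\eps(\chi y)$ if $\eps>0$, has a unique solution $(y,u)\in V\times\CC^n$, and $[y,u]_s\leq C\|f\|_2$.
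\end{lemma}

\begin{proof}
If $(y,u)$ is a solution, then $(\chi y,u)$ solves \eqref{eq:whole} with $f$ replaced by
\[
\chi(f+ay+v\cdot\nabla y)-2\nabla\chi\cdot\nabla y-y\Delta\chi-(1-\chi)Bu .
\]
As $\theta<1$, this function has $L^2(\R^N)$ norm at most $C(\|f\|_2+\|y\|_V+|u|)$. The same bound holds for $(s-\Delta)((1-\chi)y)$ in $H$. Adding the estimate for \eqref{eq:whole} and the energy estimate for the Dirichlet Laplacian, we get
\[
[y,u]_s\leq C(\|f\|_2+\|y\|_V+|u|).
\]
Since $\delta>0$, the last two terms are absorbed for large $|s|$. This proves the estimate and uniqueness. For $\eps>0$, existence follows from the Fredholm alternative in $L(V,V')$. For $\eps=0$, it follows by taking a weak limit.
\end{proof}

For $\eps=0$ no feedback law was imposed, because the state already determines the control. Indeed, let
\[
\D=\{y\in V:\ Ay+Bu\in H\ \text{for some }u\}.
\]
The $h_j$ are linearly independent modulo $H$, so this $u$ is unique. We denote it by $\Psi_0y$, and define $\A=A+B\Psi_0$ on $\D$. Both $\Psi_0$ and $\A$ are real. Neither $\D$ nor $\Psi_0$ depends on $v$, and $\ker\Psi_0=D(A)$. By Lemma \ref{lem:domain}, $\A$ has compact resolvent and finitely many eigenvalues in $\{\re s\geq0\}$. Moreover, $\|y\|_V+|\Psi_0y|$ is controlled by the graph norm of $\A$, with which we equip $\D$.

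\begin{lemma}\label{lem:index}
We have $k(v)<\infty$. For every $s\in\CC$, the range of $s-A$ is closed in $H$, and
\[
\codim\Ran(s-A)=n+\dim\ker(s-A).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\ker(s-A)\subset\ker(s-\A)$. Since $L_0r^\theta=(\theta^2+\nu^2)h$, the function $\chi|x|^2h_j$ lies in $\D$, and $\Psi_0$ sends it to a nonzero multiple of the $j$-th coordinate vector. So $\Psi_0$ is onto, and $D(A)$ is a closed subspace of codimension $n$ in $\D$. The operator $s-\A:\D\to H$ is Fredholm of index zero. Its restriction to $D(A)$ is therefore Fredholm of index $-n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $k=k(v)$. Choose $F''\in L(H,\R^k)$ whose complexification is injective on $\ker(s-A)$ whenever $\re s\geq0$. This is possible because finitely many of these kernels are nonzero, and injectivity on each follows from the nonvanishing of a nontrivial polynomial in $F''$. Define
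\[
F_0=(\Psi_0,F'')\ \text{ on }\D,\qquad F_\eps y=(\Psi_\eps(\chi y),F''y)\ \text{ for }\eps>0 .
\]

We remove the remaining unstable modes by correcting the actuators. Let $H_+\subset\D$ be the finite-dimensional spectral subspace of $\A$ for $\{\re s\geq0\}$. An eigenvector in $H_+$ annihilated by $\Psi_0$ is an eigenvector of $A$, so it is not annihilated by $F''$. By the transposed Hautus test, there is a real $Q:\R^m\to H_+$ such that $(\A+QF_0)|_{H_+}$ is Hurwitz. We set
\[
B_2u=Bu'+Qu,\qquad u=(u',u'')\in\R^n\times\R^k .
\]
These actuators lie in $L^p(\Om)\cap V'$ and do not depend on $\eps$.

For $\eps=0$ the closed-loop operator is $\A+QF_0$ on $\D$. It has no eigenvalue with $\re s\geq0$. Indeed, applying the spectral projection complementary to $H_+$ shows that an eigenvector would lie in $H_+$, where the operator is Hurwitz.

We claim that, for some $\eps_0>0$, all $\eps\in[0,\eps_0]$ and $\re s\geq0$, the solutions of $(s-A_{F_\eps})y=f$ satisfy
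\begin{equation}\label{eq:resolvent}
(1+|s|)\|y\|_2+(1+|s|)^{1/2}\|y\|_V+(1+|s|)^\delta|F_\eps y|\leq C\|f\|_2 .
\end{equation}
Put $u=F_\eps y$. Lemma \ref{lem:domain}, with right-hand side $f+Qu$, gives $[y,u']_s\leq C(\|f\|_2+|u'|+\|y\|_2)$. Hence \eqref{eq:resolvent} holds for $|s|\geq s_1$, with $s_1$ independent of $\eps$. For $|s|\leq s_1$, we apply this estimate at $s_1$, with right-hand side $f+(s_1-s)y$, and get
\[
\|y\|_V+|u|\leq C(\|f\|_2+\|y\|_2).
\]
If the claim fails, there are thus solutions with $\eps_i\to0$, $s_i\to s$, $\|y_i\|_2=1$ and $f_i\to0$. Along a subsequence, $u_i\to u$, and $y_i\to y$ weakly in $V$ and strongly in $H$. The limit satisfies
\[
\|y\|_2=1,\qquad(s-A)y=Bu'+Qu,\qquad u''=F''y .
\]
In particular $Ay+Bu'\in H$, which forces $y\in\D$ and $u'=\Psi_0y$. So $s$ is an eigenvalue of $\A+QF_0$, a contradiction.

The operator $s-A_\eps-B_2F_\eps$ has index zero, from $V$ to $V'$ if $\eps>0$ and from $\D$ to $H$ if $\eps=0$. Hence the closed right half-plane lies in the resolvent set of $A_{F_\eps}$, and the resolvent is compact. By a Neumann series, \eqref{eq:resolvent} extends to a region $\re s\geq-c(1+|\operatorname{Im}s|)$, with $c>0$ independent of $\eps$. Such a bound implies density of the domain, since $H$ is reflexive. The usual contour integral \cite[Section 2.5]{pazy} gives a compact analytic semigroup with $\|e^{tA_{F_\eps}}\|\leq Me^{-\alpha t}$, uniformly in $\eps$. Finally, \eqref{eq:resolvent} gives
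\[
\|G_{F_\eps}\|\leq C(\|C_1\|+\|D_1\|)\|B_1\| .\qedhere
\]
\end{proof}

The same contour integral shows that the closed-loop trajectories satisfy
\begin{equation}\label{eq:traj}
\|y(t)\|_V\leq Ct^{-1/2}\|y_0\|_2,\qquad|u(t)|\leq Ct^{\delta-1}\|y_0\|_2\qquad(w=0).
\end{equation}

We end with the Riccati form of the feedback. Let $0<\eps\leq\eps_0$, assume $(i_4)$, and suppose that $\|C_1y\|_Z=\|y\|_{L^2(\Om_C)}$ for a nonempty open set $\Om_C\subset\Om$. The operator $T=A_\eps$ has bounded coefficients and $D(T^*)=H^2(\Om)\cap V$, so $(i_1)$ holds. By unique continuation, $C_1$ annihilates no eigenfunction of $T$. The Hautus test on the unstable subspace then provides the operator $K$ of $(i_3)$. The integrability conditions in $(i_2)$ and $(i_3)$ follow from $b_j\in V'$ and the $t^{-1/2}$ smoothing from $H$ to $V$. By Theorem \ref{thm:GM}, equation \eqref{eq:riccati} has a solution $P_\eps$ for which $-B_2^*P_\eps$ is stabilizing and achieves the level $\gamma$ of Theorem \ref{thm:upper}, which does not depend on $\eps$.

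\section{The case of too few or too regular actuators}

\quad We now prove the lower bounds, first for the singular problem and then for the regularized one. The second theorem assumes no uniform bound in $H_0^1(\Om)$.

\begin{theorem}\label{thm:lower}
Let $\lmb\geq H_N$, $v\in\VV$ and $b_1,\dots,b_m\in V'$.
\begin{itemize}
\item[(a)] If these actuators solve the singular problem, then $m\geq n(\lmb)+k(v)$, and they do not all belong to $L^2(\Om)$.
\item[(b)] If $m<n(\lmb)$, then for every $y_0$ outside a meagre subset of $H$, there are no $T>0$, $u\in L^1(0,T;\R^m)$ and $y\in C([0,T];H)\cap L^1(0,T;V)$ such that $y'=Ay+B_2u$ and $y(0)=y_0$.
\end{itemize}
\end{theorem}

By \eqref{eq:traj}, the solutions constructed in Section 3 belong to the class in (b).

\begin{theorem}\label{thm:reg}
Let $\lmb>H_N$ and $v\in\VV$. Suppose that $b_1,\dots,b_m\in V'$ solve the regularized problem uniformly. Then they do not all belong to $L^2(\Om)$, and $m\geq d_\ell$ whenever $\mu_\ell<\lmb$. If $\lmb$ is transcendental, then $m\geq n(\lmb)$.
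\end{theorem}

In both cases, square integrable actuators are excluded by the next lemma. We write
\[
A_\eps^*=\Delta+\frac{\lmb}{|x|^2+\eps}+a-\nabla\cdot v-v\cdot\nabla .
\]

\begin{lemma}\label{lem:L2}
Let $b_1,\dots,b_m\in H$. Suppose that $(s_i-A_{\eps_i})y_i=f_i+B_2u_i$, where $y_i\in V$, $\eps_i\geq0$ and $s_i\to+\infty$. If $s_i\|y_i\|_2$ is bounded and $f_i\rightharpoonup0$ in $H$, then $\langle B_2u_i,f_i\rangle\to0$.
\end{lemma}

\begin{proof}
For each $\varphi\in C_c^\infty(\Om\setminus\{0\})$, the sequence
\[
\langle B_2u_i,\varphi\rangle=\langle y_i,(s_i-A_{\eps_i}^*)\varphi\rangle-\langle f_i,\varphi\rangle
\]
is bounded. These test functions separate the points of the finite-dimensional space $\Ran B_2$. So $B_2u_i$ stays in a compact subset of $H$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $R_s=H\cap\big((s-A)V+\Ran B_2\big)$. It contains $\Ran(s-A)=H\cap(s-A)V$ with codimension at most $m$. By Lemma \ref{lem:index}, $R_s$ is closed in $H$ and
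\begin{equation}\label{eq:codim}
\codim R_s\geq n+\dim\ker(s-A)-m .
\end{equation}

(a) Exponential stability makes $s-A_F$ onto for $\re s\geq0$. Thus $R_s=H$ for these $s$, and \eqref{eq:codim} gives $m\geq n+k(v)$.

Suppose that all $b_j\in H$, so that $D(A_F)\subset D(A)$. For $s>0$, choose a real unit vector $f_s$ orthogonal to $\Ran(s-A)$. For $\varphi\in C_c^\infty(\Om\setminus\{0\})$ we have $s\langle f_s,\varphi\rangle=\langle f_s,A\varphi\rangle$, so $f_s\rightharpoonup0$ as $s\to\infty$. The function $y_s=(s-A_F)^{-1}f_s$ satisfies $s\|y_s\|_2\leq M$. Pairing its equation with $f_s$ gives $\langle B_2Fy_s,f_s\rangle=-1$, in contradiction with Lemma \ref{lem:L2}.

(b) For fixed $T$, the solutions $(y,u)$ form a Banach space, on which $(y,u)\mapsto y(0)$ is bounded. Suppose that the range of this map is not meagre. By the open mapping theorem, every $y_0\in H$ then admits a solution with $\|y(T)\|_2\leq C\|y_0\|_2$. Multiplying the equation by $e^{-st}$ and integrating, we get
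\[
y_0-e^{-sT}y(T)\in R_s .
\]
By \eqref{eq:codim}, for each $s>0$ we may take for $y_0$ a unit vector orthogonal to $R_s$. This gives $1\leq Ce^{-sT}$, which fails for large $s$. So the range is meagre, and we take the union over $T=1,\frac12,\frac13,\dots$
\end{proof}

For the regularized problem, we make unstable modes of different degrees grow at almost the same rate.

\begin{lemma}\label{lem:quasi}
Let $I$ be a nonempty set of degrees with $\mu_\ell<\lmb$, such that the numbers $\nu_\ell=\sqrt{\lmb-\mu_\ell}$, $\ell\in I$, are linearly independent over $\mathbb Q$. For every $\tau>0$, there are $\eta>0$ and a real subspace $\mathcal S\subset C_c^\infty(\R^N)$ of dimension $\sum_{\ell\in I}d_\ell$ such that
\[
\Big\|\Big(1-\Delta-\frac{\lmb}{|x|^2+\eta}\Big)\varphi\Big\|_2\leq\tau\|\varphi\|_2\qquad\text{for all }\varphi\in\mathcal S .
\]
\end{lemma}

\begin{proof}
In the degree $\ell\in I$, let $\zeta_\ell\neq0$ be a real solution of $L_1\zeta_\ell=0$ which is regular at zero. It is $r^{\sqrt{\mu_\ell}}$ times a smooth function of $r^2$, so it defines smooth functions on $\R^N$. In \eqref{eq:log} we have $q_1=O(e^{-2\xi})$ at $+\infty$. Hence $\zeta_\ell$ is bounded and, after normalization,
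\[
\zeta_\ell(r)=\cos(\nu_\ell\log r+\alpha_\ell)+o(1)\qquad\text{as }r\to\infty,
\]
together with two derivatives in $\log r$. Let $\mathcal K_\ell$ be the multiple of $K_{i\nu_\ell}$ which equals $c_\ell(r)+O(r^2)$ at zero, where $c_\ell(r)=\cos(\nu_\ell\log r+\beta_\ell)$.

By Kronecker's theorem, there is a sequence $\eta_i\to0$ such that
\[
\alpha_\ell-\tfrac12\nu_\ell\log\eta_i\to\beta_\ell\pmod{2\pi}\qquad\text{for all }\ell\in I .
\]
Then $\zeta_\ell(\cdot/\sqrt{\eta_i})\to c_\ell$ in $C^2_{loc}(0,\infty)$. Take a smooth $\sigma$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\rho<1/2$, set
\[
\phi_{\ell,i}(r)=\sigma(r/\rho)\,\zeta_\ell(r/\sqrt{\eta_i})+(1-\sigma(r/\rho))\,\mathcal K_\ell(r).
\]
On $(0,\rho)$ we have $(1-L_{\eta_i})\phi_{\ell,i}=\zeta_\ell(\cdot/\sqrt{\eta_i})$, which is uniformly bounded. On $(\rho,\infty)$, the function $(1-L_{\eta_i})\phi_{\ell,i}$ converges in $L^2(r\,dr)$ to
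\[
(1-L_0)\big[\sigma(\cdot/\rho)(c_\ell-\mathcal K_\ell)\big].
\]
This limit vanishes for $r>2\rho$ and is bounded independently of $\rho$. Therefore
\[
\limsup_{i\to\infty}\|(1-L_{\eta_i})\phi_{\ell,i}\|_X\leq C\rho,
\]
while $\|\phi_{\ell,i}\|_X$ is bounded below, since $\phi_{\ell,i}=\mathcal K_\ell$ on $(1,\infty)$.

Choose $\rho$ small, then $i$ large, and cut off the exponentially decaying tails at a large radius. Let $\mathcal S$ be spanned by the resulting functions $r^{-(N-2)/2}\phi_{\ell,i}Y$, with $Y$ of degree $\ell\in I$. The operator preserves each harmonic, so the estimate extends to $\mathcal S$ by orthogonality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $I$ be as in Lemma \ref{lem:quasi}, and apply that lemma with $\tau=1/(4M)$. Put $s=\eta/\eps$ and $\mathcal S_\eps=\{\varphi(\sqrt s\,\cdot):\varphi\in\mathcal S\}$. For small $\eps$, this space lies in $C_c^\infty(\Om)$, and every unit vector $\varphi\in\mathcal S_\eps$ satisfies
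\[
\|(s-A_\eps^*)\varphi\|_2\leq\tau s+C(1+\sqrt s)\leq\frac{s}{2M}.
\]
Let $y=(s-A_{F_\eps})^{-1}\varphi$, so that $\|y\|_2\leq M/s$. From $1=\langle y,(s-A_\eps^*)\varphi\rangle-\langle B_2F_\eps y,\varphi\rangle$ we deduce
\begin{equation}\label{eq:half}
|\langle B_2F_\eps y,\varphi\rangle|\geq\tfrac12 .
\end{equation}
Thus no unit vector of $\mathcal S_\eps$ is annihilated by all the $b_j$, and $m\geq\sum_{\ell\in I}d_\ell$. Taking a single degree gives $m\geq d_\ell$. Unit vectors of $\mathcal S_\eps$ tend weakly to zero as $\eps\to0$, because their supports shrink to a point. So \eqref{eq:half} and Lemma \ref{lem:L2} exclude that all $b_j\in H$.

It remains to check that $I$ may contain all degrees with $\mu_\ell\leq\lmb$ when $\lmb$ is transcendental. The $\mu_\ell$ are rational, so none equals $\lmb$. A nontrivial rational relation $\sum_\ell p_\ell\nu_\ell=0$ would make $\lmb$ a root of
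\[
\prod\Big(\sum_\ell\pm p_\ell\sqrt{t-\mu_\ell}\Big)\in\mathbb Q[t],
\]
where the product runs over all choices of signs. Let $\mu^*$ be the largest $\mu_\ell$ with $p_\ell\neq0$. Each factor is analytic for $t>\mu^*$ and has unbounded derivative as $t\downarrow\mu^*$. So the polynomial is not zero, which is impossible for transcendental $\lmb$.
\end{proof}

\section{The case of generic convection}

\quad By Lemma \ref{lem:index}, the eigenvalue problem for $A$ in $H_0^1(\Om)$ is overdetermined. We use this to remove the term $k(v)$.

\begin{theorem}\label{thm:generic}
Fix $\Om$, $a$ and $\lmb\geq H_N$. The set $\{v\in\VV:k(v)=0\}$ is open and dense in $\VV$.
\end{theorem}

\begin{proof}
We indicate the dependence on $v$ by writing $A^v$ and $\A^v$. Suppose that $v_i\to v$ and $A^{v_i}y_i=s_iy_i$, with $y_i\in V$, $\|y_i\|_2=1$ and $\re s_i\geq0$. Lemma \ref{lem:domain} gives $|s_i|\leq s_0$ and, applied at $s_0$, a bound for $\|y_i\|_V$. Passing to the limit, we obtain $k(v)>0$. This proves openness.

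For density, suppose that $k>0$ on a nonempty open set $\mathcal O\subset\VV$. The map $v\mapsto\A^v\in L(\D,H)$ is affine and continuous. After shrinking $\mathcal O$, we can find a circle $|s|=R>s_0$ in the resolvent set of $\A^v$ for all $v\in\mathcal O$. The associated Riesz projections $\Pi_v\in L(H,\D)$ depend smoothly on $v$ and have constant finite rank $q$. Set
\[
\NN_v=\{y\in\Ran\Pi_v:\ \Psi_0(\A^v)^iy=0\ \text{ for }0\leq i<q\}.
\]
This space lies in $D(A)$, and it is invariant under $A^v$ by the Cayley--Hamilton theorem. It is nonzero because $k(v)>0$.

Choose $v_0\in\mathcal O$ at which $d=\dim\NN_{v_0}$ is minimal. The linear system defining $\NN_v$ has constant rank near $v_0$. Hence there are isomorphisms $J_v:\CC^d\to\NN_v\subset\D$ and matrices $\Lambda_v$, both smooth in $v$, such that
\[
A^vJ_v=J_v\Lambda_v .
\]
We omit the index at $v_0$. Let $\Lambda e=se$ with $e\neq0$, and put $y=Je$. Differentiating in a direction $\tilde v\in C_c^\infty(\Om)^N$ gives
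\[
\tilde v\cdot\nabla y=(s-A)\dot Je+J\dot\Lambda e\ \in\ \Ran(s-A)+\NN .
\]
Here $\dot Je\in D(A)$, because $D(A)$ is closed in $\D$ and independent of $v$. Now
\[
\dim\big(\NN/(s-A)\NN\big)=\dim\ker\big((s-A)|_{\NN}\big)\leq\dim\ker(s-A).
\]
By Lemma \ref{lem:index}, the space $\Ran(s-A)+\NN$ is thus closed and has codimension at least $n\geq1$. Let $\psi\in H\setminus\{0\}$ annihilate it. Since $\tilde v$ is arbitrary,
\[
\psi\nabla y=0\quad\text{almost everywhere in }\Om .
\]
The function $y\in V\setminus\{0\}$ is not constant, and it is $C^1$ away from the pole by elliptic regularity. So $\psi$ vanishes on a nonempty open set.

On the other hand, $\psi$ annihilates $\Ran(s-A)$, so that
\[
\Delta\psi=\nabla\cdot(v\psi)+(s-a-\lmb|x|^{-2})\psi\qquad\text{in }\Om\setminus\{0\}.
\]
This gives $\psi\in H^1_{loc}$ there, and then $\psi\in H^2_{loc}$, because $v$ and $\nabla\cdot v$ are bounded. Unique continuation in the connected set $\Om\setminus\{0\}$ yields $\psi=0$, a contradiction.
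\end{proof}

Combining this with Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:reg}, and using $\mu_1=N^2/4$ and $d_1=N$, we obtain the following.

\begin{corollary}
Fix $\Om$, $a$ and $\lmb>H_N$. For all $v$ in an open dense subset of $\VV$, the following hold.
\begin{itemize}
\item[(a)] The least number of actuators solving the singular problem is $n(\lmb)$. In particular, one suffices if and only if $\lmb<N^2/4$.
\item[(b)] The least number of actuators solving the regularized problem uniformly is $1$ if $\lmb<N^2/4$, and lies between $N$ and $n(\lmb)$ if $\lmb>N^2/4$. It equals $n(\lmb)$ if $\lmb$ is transcendental.
\end{itemize}
\end{corollary}

The genericity assumption in (a) cannot be dropped. Let $\Om$ be the unit ball, $v=0$ and $a\equiv a_0$. For $\mu_\ell>\lmb$, put $\beta=\sqrt{\mu_\ell-\lmb}$, and let $j$ be the first positive zero of the Bessel function $J_\beta$. The functions $r^{-(N-2)/2}J_\beta(jr)Y$, with $Y$ of degree $\ell$, are eigenfunctions in $V$ with eigenvalue $a_0-j^2$. Hence $k(0)\geq d_\ell$ once $a_0\geq j^2$. Without convection, the number of controls therefore tends to infinity with $a_0$, whereas a suitable arbitrarily small convection brings it back to $n(\lmb)$.

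For algebraic $\lmb\geq N^2/4$, we have not determined the exact number in (b) in general.

\end{document}
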